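# THE POSSIBLE LIMIT LAWS OF WEIGHTED SUPREMA OF EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

We determine all nondegenerate limit laws, under arbitrary centering and scaling, of the absolute supremum of the uniform empirical process on $[0,1]^d$ divided by a continuous nondecreasing function of the volume. For $d=1$ they are weighted suprema of a Brownian bridge, power-weighted suprema of a centered Poisson process, and the laws $G$ for which $-\log G$ is completely monotone to the right of the lower endpoint. Every member of this last, infinite-dimensional, family occurs. For $d\ge2$ only Gaussian suprema, Fréchet laws and maxima of the two occur, and this extends to VC classes satisfying two spreading conditions. We also find all limit laws of the supremum of the univariate tail empirical process with arbitrary weights depending on $n$. Finally, for any countable class of sets and any fixed weight, a nondegenerate limit obtained by unbounded scaling alone forces the envelope of the weighted class to have a regularly varying tail.

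*Mathematics Subject Classification:* 60F05, 60G70, 62E20, 62G30.

## 1 Introduction

Let $U_1,U_2,\ldots$ be i.i.d. uniform-$(0,1)$ random variables and let $\alpha_n(t)=n^{-1/2}\sum_{i\le n}(1_{[0,t]}(U_i)-t)$. Consider

$$T_n=\sup_{0<t\le1}|\alpha_n(t)|/q(t).\tag{1.1}$$

Here $q$ belongs to the class $\mathcal Q$ of continuous, nondecreasing, positive functions on $(0,1]$ with $t/q(t)$ bounded. The last requirement says only that $T_n$ is finite.

Three kinds of limit theorem are classical. Let $B$ be a Brownian bridge. Csörgő, Csörgő, Horváth and Mason (1986, Theorem 4.2.3) showed that

$$T_n\to_d\sup_{0<t\le1}|B(t)|/q(t)\tag{1.2}$$

whenever the right side is finite. For $q(t)=t^{1/2}$, Jaeschke (1979) and Eicker (1979) obtained a Gumbel limit after centering and scaling. For $q(t)=t^\nu$, $\frac12<\nu\le1$, Mason (1983) proved that

$$n^{1/2}q(1/n)\,T_n\to_d M_\nu:=\sup_{x>0}|N(x)-x|/x^\nu,\tag{1.3}$$

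where $N$ is a rate 1 Poisson process. Csörgő and Horváth (1993) treat regularly varying weights, and Stepanova and Pavlenko (2014) discuss the resulting tests. In dimension $d\ge2$ the standardized process has a Fréchet limit instead of a Gumbel one (Einmahl (1996)). Einmahl (1995) derived many Poisson and Gaussian limits from two approximation theorems for local empirical processes indexed by sets.

These results start from a weight, or a normalization, and find the limit. We ask the converse question, which Gnedenko (1943) answered for sample maxima: which nondegenerate distribution functions $G$ can appear in

$$(T_n-b_n)/a_n\to_d G,\qquad a_n>0,\ b_n\in\mathbb R\,?\tag{1.4}$$

Throughout, (1.4) includes the requirement that $G$ be nondegenerate. Two laws are of the same *type* if they differ only in location and scale. Since $T_n\ge0$, the ratio $b_n/a_n$ is always bounded below.

Much of the answer does not depend on the geometry of the line. Let $X_1,X_2,\ldots$ be i.i.d. with law $P$ on a measurable space, let $\mathcal A$ be a class of measurable sets and let $q:\mathcal A\to(0,\infty)$. Put

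$$S_n(A)=\sum_{i=1}^n1_A(X_i),\qquad T_n=\sup_{A\in\mathcal A}\frac{|S_n(A)-nP(A)|}{n^{1/2}q(A)}.\tag{1.5}$$

We obtain the complete list of limit laws in the following cases.

(I) $P$ is uniform on $[0,1]^d$, $d\ge2$, $\mathcal A$ consists of the sets $[0,t]$, and $[0,t]$ has weight $q(t_1\cdots t_d)$, with $q\in\mathcal Q$.

(II) The statistic (1.1), with $q\in\mathcal Q$.

(III) The tail empirical process: $T_n=\sup_{0<t\le\delta_n}|\alpha_n(t)|/q_n(t)$, where $\delta_n\to0$ and the functions $q_n$, with values in $(0,\infty]$, are arbitrary.

Section 2 deals with general classes and with (I). Section 3 deals with (II) and (III), where the classical list turns out to be far from complete. The theorems are proved in section 4.

## 2 Limit laws for general classes of sets

Define the envelope, its tail and its quantiles by

$$F(x)=\sup_{A\in\mathcal A}1_A(x)/q(A),\qquad H(y)=P(F>y),\qquad Q(n)=\inf\{y\ge0:H(y)\le1/n\}.$$

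We assume that

(A.1) $\mathcal A$ is nonempty and countable, and $0<P(A)<1$ for all $A\in\mathcal A$,

(A.2) $F<\infty$ a.s. and $\kappa:=\sup_{A\in\mathcal A}P(A)/q(A)<\infty$.

Replacing a set by its complement does not change $T_n$, so one can always arrange that $P(A)\le\frac12$. Condition (A.2) is then equivalent to the finiteness of $T_n$. In (I) and (II) it suffices to use rational $t\neq(1,\ldots,1)$.

The first theorem needs no condition on the complexity of $\mathcal A$ or the shape of $q$.

**THEOREM 2.1.** *Assume (A.1), (A.2) and (1.4). If $b_n=O(a_n)$ and $\{T_n\}$ is not tight, then $H$ is regularly varying with index $-\tau$, for some $\tau\in(0,2]$. Moreover, for some $\gamma\in(0,\infty)$,*

$$nH(n^{1/2}a_n)\to\gamma\quad(n\to\infty),\qquad1-G(y)\sim\gamma y^{-\tau}\quad(y\to\infty).\tag{2.1}$$

To identify $G$ we need more structure. Assume that

(A.3) $\mathcal A$ is a VC class and $q(A)=q(P(A))$, for a positive nondecreasing function $q$ on $(0,1]$.

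For $k=1,2$, let $m_k(u)$ be the probability that some $A\in\mathcal A$ with $P(A)\le u$ contains all of $X_1,\ldots,X_k$. The function $m_1$ is the one used by Alexander (1987). The next two conditions say that the small sets of $\mathcal A$ are spread out: as $u\downarrow0$,

(A.4) $m_1(u)/(u\log\log(1/u))\to\infty$,

(A.5) $m_2(u)/m_1(u)^2\to0$.

Let $B$ be a $P$-Brownian bridge, let $\Gamma=\sup_{A\in\mathcal A}|B(A)|/q(A)$, and let $\zeta$ be a standard exponential variable independent of $B$.

**THEOREM 2.2.** *Assume (A.1)–(A.5).*

*(i) Let $y^2H(y)$ be bounded. Then (1.4) holds for some $a_n$, $b_n$, $G$ if and only if $y^2H(y)$ has a limit $c\ge0$ as $y\to\infty$. In that case*

$$T_n\to_d\Gamma\vee(c/\zeta)^{1/2}<\infty\quad\text{a.s.}\tag{2.2}$$

*(ii) Let $y^2H(y)$ be unbounded. If (1.4) holds, then $G$ is of the type of $\zeta^{-1/\tau}$ for some $\tau\in(0,2]$. If $\tau<2$, then $H$ is regularly varying with index $-\tau$.*

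*(iii) Conversely, let $H$ be regularly varying with index $-\tau$, $0<\tau\le2$. If $\tau=1$, assume that $Q(n)/n\to\infty$. If $\tau=2$, assume that $Q(n)/n^{1/2}$ is asymptotic to a sequence increasing to infinity. Then $n^{1/2}T_n/Q(n)\to_d\zeta^{-1/\tau}$.*

**COROLLARY 2.1** (case (I)). *Let $d\ge2$ and $q\in\mathcal Q$. If*

$$\frac{u(\log(1/u))^{d-1}}{(d-1)!\,q(u)^2}\to c\in[0,\infty)\qquad(u\downarrow0),\tag{2.3}$$

*then (2.2) holds. If (2.3) fails and (1.4) holds, then $G$ is of the type of $\zeta^{-\nu}$ with $\frac12\le\nu\le1$. Each of these laws is attained by $q(u)=u^\nu$. For $\frac12<\nu<1$, it is attained if and only if $q$ is regularly varying at $0$ with index $\nu$.*

**COROLLARY 2.2.** *Theorem 2.2 applies to the closed half-spaces of $\mathbb R^d$, $d\ge2$, under the standard normal law, for every $q\in\mathcal Q$.*

PROOF OF COROLLARY 2.1. We have $m_1(u)=\mathbb P(U_1\cdots U_d\le u)\sim u(\log(1/u))^{d-1}/(d-1)!$. Since $U_1\vee U_2$ has the law of $U_1^{1/2}$, we also have $m_2(u)=m_1(u^2)$. So (A.4) and (A.5) hold.

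Further, $Q(n)=1/q(m_1^{-1}(1/n))$. Hence (2.3) means that $y^2H(y)\to c$. Also, $H$ is regularly varying with index $-1/\nu$ exactly when $q$ is so with index $\nu$, and the boundedness of $u/q(u)$ excludes $\nu>1$. The weights $u^{1/2}$ and $u$ meet the provisos in (iii). $\square$

PROOF OF COROLLARY 2.2. Use half-spaces with rational coefficients, and write $u=1-\Phi(r)$. Then $m_1(u)=\mathbb P(|X_1|>r)$ is of order $ur^{d-1}$, which gives (A.4). Given $|X_1|,|X_2|>r$, the points $X_i/r$ converge in law to independent uniform points on the unit sphere. So with conditional probability tending to 1, the segment from $X_1$ to $X_2$ meets the open ball of radius $r$. This gives (A.5). $\square$

DISCUSSION OF THE RESULTS. The convergence (2.2) with $c=0$ belongs to the weighted central limit theory of Alexander (1987) and Einmahl (1987). The case $q(u)=u^{1/2}$ of Corollary 2.1 corresponds to Einmahl (1996). Stable limits of whole processes on VC classes were studied by Romo (1993). Giné, Koltchinskii and Zinn (2004) found that the largest summand can govern the weighted supremum of a kernel density estimator, and the same mechanism is at work here. What is new is the necessity: the convergence of one real statistic, under unspecified norming, already determines the form of the limit and imposes regular variation.

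## 3 Limit laws on the line

On the line $m_1(u)=u$ and $m_2(u)=u^2$, so (A.4) and (A.5) both fail. For a distribution function $G$ put $x_G=\inf\{x:G(x)>0\}\ge-\infty$. Let $\mathcal G$ be the class of nondegenerate $G$ such that $-\log G$ is completely monotone on $(x_G,\infty)$. By Bernstein's theorem this means that

$$G(x)=\exp\Big(-\int_{(0,\infty)}e^{-\theta x}\mu(d\theta)\Big),\qquad x>x_G,\tag{3.1}$$

for a nonzero measure $\mu$. An atom at $x_G$ is allowed.

Let $W_1,W_2,\ldots$ be standard Wiener processes, independent of each other and of $N$. For a constant $c\ge0$ and functions $h_k:(0,\infty)\to[0,\infty)$ consider

$$c\ \vee\ \sup_{x>0}h_0(x)|N(x)-x|\ \vee\ \sup_{k\ge1}\sup_{x>0}h_k(x)|W_k(x)|.\tag{3.2}$$

Weighted suprema of right-continuous processes are measurable for any weight. Indeed, each set $\{h>r\}$, $r$ rational, has a countable subset that is dense in it from the right.

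**THEOREM 3.1** (case (III)). *Suppose that (1.4) holds, possibly only along a subsequence.*

*(i) If $b_n/a_n\not\to\infty$, then $G$ is of the type of a variable (3.2). Every finite variable (3.2) is the limit in law of some sequence $T_n$ as in (III).*

*(ii) If $b_n/a_n\to\infty$, then $G\in\mathcal G$.*

The class $\mathcal G$ cannot be reduced, even for a single regular weight and convergence along all integers.

**THEOREM 3.2.** *For every $G\in\mathcal G$ there is a $q\in\mathcal Q$, regularly varying with index $\frac12$ and with $q(t)$ and $t/q(t)$ increasing, such that the statistic (1.1) satisfies $b_n(T_n-b_n)\to_dG$ for some $b_n\to\infty$.*

Since $b_n\to\infty$, the supremum here may be restricted to $t\le\delta_n$, with $\delta_n\to0$ slowly. So all of $\mathcal G$ occurs in case (III) as well.

**COROLLARY 3.1** (case (II)). *Let $q\in\mathcal Q$ and assume (1.4). Then exactly one of the following holds.*

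*(i) The right side of (1.2) is finite a.s., and (1.2) holds.*

*(ii) $q$ is regularly varying at $0$ with index $\nu\in(\frac12,1]$, and (1.3) holds.*

*(iii) $\limsup b_n/a_n=\infty$ and $G\in\mathcal G$.*

*Thus the possible limit types are exactly those of the finite variables $\sup|B|/q$, $q\in\mathcal Q$, those of $M_\nu$, $\frac12<\nu\le1$, and the members of $\mathcal G$.*

PROOF OF COROLLARY 3.1. The cases exclude each other by the convergence of types theorem. All the listed laws occur, by (1.2), (1.3) and Theorem 3.2.

If $\{T_n\}$ is tight, finite-dimensional convergence shows that $\sup|B|/q<\infty$ a.s. Then (1.2) gives (i).

If $b_n/a_n\to\infty$ along a subsequence, then $T_n/b_n\to_P1$ along it. This forces $b_n\to\infty$, since the limit law of $\alpha_n(\frac12)$ is unbounded. So the range $t>\delta_n$ can be discarded if $\delta_n\to0$ slowly, and Theorem 3.1 gives (iii).

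Otherwise Theorem 2.1 applies, with $Q(n)=1/q(1/n)$. Hence $q$ is regularly varying with an index $\nu\in[\frac12,1]$. Moreover $\tilde T_n=n^{1/2}q(1/n)T_n$ is tight, and all its limit laws are of the type of $G$. The part of $\tilde T_n$ with $\varepsilon\le nt\le1/\varepsilon$ converges in law to $\sup_{\varepsilon\le x\le1/\varepsilon}|N(x)-x|/x^\nu$. By the law of the iterated logarithm, tightness excludes $\nu=\frac12$.

Let $Y$ be $\alpha_n$ or a Wiener process. Doob's inequality gives $\mathbb E\sup_{s\le t}|Y(s)|\le Ct^{1/2}$. Summing over geometric blocks, we get for $0<\beta\le1$, $R\ge0$ and $t_0>0$

$$\mathbb E\sup_{t:\,|\log(t/t_0)|\ge R}\Big(\frac t{t_0}\wedge\frac{t_0}t\Big)^\beta\frac{|Y(t)|}{t^{1/2}}\le\frac{Ce^{-\beta R}}\beta.\tag{3.3}$$

With Potter's bounds, this makes the part $nt>1/\varepsilon$ negligible as $\varepsilon\downarrow0$. With probability at least $1-\varepsilon$, the part $nt<\varepsilon$ equals $\sup_{t<\varepsilon/n}L(t)/L(1/n)$, where $L(t)=t/q(t)$. For $\nu<1$ this tends to $\varepsilon^{1-\nu}$, and (1.3) follows.

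For $\nu=1$, the limit laws of $\tilde T_n$ are those of $M_1\vee\rho$, where $\rho$ is a limit point of $\rho_n=\sup_{t\le1/n}L(t)/L(1/n)$. As $L$ is bounded and slowly varying, $\liminf\rho_n=1$. By the formula of Daniels (1945), $\mathbb P(M_1\le y)=y/(1+y)$ for $y\ge1$. So $M_1\vee\rho$ has a single atom, of mass $\rho/(1+\rho)$, and its type determines $\rho$. Hence $\rho_n\to1$, and again (1.3) holds. $\square$

DISCUSSION OF THE RESULTS. The Poisson and Wiener suprema that Einmahl (1995) obtains for the univariate tail process are single terms of (3.2). Theorem 3.1 shows that, without centering, nothing else appears except constants and independent maxima of such terms.

The class $\mathcal G$ contains the Gumbel law, every Fréchet law and the exponential law, but no normal law and no law bounded above. It also contains the law of $M_1$, so the families in Corollary 3.1 overlap although the three cases do not. It is part of the class that Mejzler (1956) found for maxima of independent, non-identically distributed variables. By Corollary 2.1, the Gumbel law cannot occur in case (I) for any $q\in\mathcal Q$.

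We do not give an explicit criterion on $q$ for attraction to a given member of $\mathcal G$. Nor do we treat weights vanishing at both endpoints.

## 4 Proofs of the main results

The letters $C$ and $c$ denote positive constants that may change from line to line. Let $Y_i=((1_A(X_i)-P(A))/q(A))_{A\in\mathcal A}$, with the supremum norm, and put $R_n=\|Y_1+\cdots+Y_n\|=n^{1/2}T_n$. Note that

$$F(X_i)-\kappa\le\|Y_i\|\le F(X_i)\vee\kappa.$$

Let $\tilde Y_i=Y_i-Y_i'$, with independent copies $Y_i'$, and let $\tilde R_n=\|\tilde Y_1+\cdots+\tilde Y_n\|$. For regular variation we refer to Bingham, Goldie and Teugels (1987).

**FACT 4.1** (Lévy, Hoffmann-Jørgensen; see Ledoux and Talagrand (1991), Propositions 2.3 and 6.7). For $r,s>0$,

$$\mathbb P(\max_{i\le n}\|\tilde Y_i\|>r)\le2\mathbb P(\tilde R_n>r),\qquad\mathbb P(\tilde R_n>2s+r)\le4\mathbb P(\tilde R_n>s)^2+\mathbb P(\max_{i\le n}\|\tilde Y_i\|>r).$$

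**FACT 4.2** (Boucheron, Lugosi and Massart (2013), Theorems 11.10 and 12.5). Let $Z=\sup_f|\sum_{i\le n}f(X_i)|$, over countably many $f$ with $Pf=0$, $|f|\le b$ and $nPf^2\le v$. Then

$$\operatorname{Var}Z\le v+2b\,\mathbb EZ,\qquad\mathbb P(Z>2\mathbb EZ+x)\le\exp(-c\min(x^2/v,x/b)),\quad x>0.$$

For large $z$ we have $\mathbb P(\|\tilde Y_1\|>2z)\ge H(3z)/2$. So the first part of Fact 4.1 yields

$$nH(3z)\le16\,\mathbb P(R_n>z),\quad\text{if }z\text{ is large and }\mathbb P(R_n>z)\le\tfrac18.\tag{4.1}$$

PROOF OF THEOREM 2.1. Put $c_n=n^{1/2}a_n$ and $\bar G=1-G$. The sequence $R_n/c_n$ is tight, so $a_n$ is unbounded. The central limit theorem for a single set gives $\liminf a_n>0$. Since $R_{n+1}-R_n=O_P(1)$, convergence of types gives $c_{n+1}/c_n\to1$. As $b_n=O(a_n)$, for every $\lambda>1$ and all large $y$

$$\bar G(\lambda y)\le\liminf_n\mathbb P(R_n>yc_n)\le\limsup_n\mathbb P(R_n>yc_n)\le\bar G(y/\lambda).\tag{4.2}$$

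By (4.1), for large $y$

$$\limsup_nnH(yc_n)\le16\,\bar G(y/4).\tag{4.3}$$

*Step 1.* We show that

$$\liminf_{y\to\infty}y^2\bar G(y)>0.\tag{4.4}$$

Suppose not. Call a sequence of integers $n\to\infty$ *leading* if $\max_{m\le n}a_m\le Ka_n$ along it, for some $K$. Along a leading sequence,

$$nH(\varepsilon c_n)\to0\quad\text{for all }\varepsilon>0.\tag{4.5}$$

Indeed, for large $y$ and $m=\lfloor n\varepsilon^2/(Ky)^2\rfloor$ we have $yc_m\le\varepsilon c_n$. So by (4.3) the upper limit in (4.5) is at most $16(Ky/\varepsilon)^2\bar G(y/4)$, which can be made arbitrarily small.

Now let $n$ run through integers with $a_n=\max_{m\le n}a_m\to\infty$. Choose $\varepsilon_n\to0$ with $nH(\varepsilon_nc_n)\to0$. With probability tending to 1, no set with $1/q(A)>\varepsilon_nc_n$ contains an observation. Then $R_n$ is the maximum of a constant and of $R_n'$, the supremum over the other sets.

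Let $v_n$ be the supremum of $nP(A)/q(A)^2$ over these other sets. If $v_n=o(c_n^2)$ along a subsequence, Fact 4.2 gives $\operatorname{Var}(R_n'/c_n)=o(1+\mathbb ER_n'/c_n)$. Tightness then bounds $\mathbb ER_n'/c_n$, so the variance tends to 0 and $G$ is degenerate. Hence there are $\delta>0$ and sets $A_n$ with

$$P(A_n)^{1/2}/q(A_n)\ge\delta a_n,\qquad1/q(A_n)\le\varepsilon_nc_n.$$

It follows that $nP(A_n)\to\infty$ and, by (A.2), that $P(A_n)\to0$.

Let $m=\lceil1/P(A_n)\rceil\le n$. Then $1/q(A_n)\ge\delta m^{1/2}a_n/2$. With probability tending to $e^{-1}$ we have $S_m(A_n)=0$, and then $T_m\ge\delta a_n/2$. Since $T_m/a_m$ is tight, $a_n=O(a_m)$. So the integers $m$ form a leading sequence. But $1/q(A_n)\ge\delta c_m/2$ gives $mH(\delta c_m/3)\ge mP(A_n)\ge1$. This contradicts (4.5) and proves (4.4).

*Step 2.* Fix $\eta\in(0,\frac1{10})$. We show that for all large $y$

$$(1-\eta)\limsup_nnH((1+3\eta)yc_n)\le\bar G(y),\tag{4.6}$$

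$$\liminf_nnH((1-5\eta)yc_n)\ge(1-\eta)\bar G(y)-8\bar G(\eta y/3)^2.\tag{4.7}$$

For large $n$, each of the $n$ events

$$\Big\{F(X_i)>(1+3\eta)yc_n,\ \Big\|\sum_{j\le n,\,j\ne i}Y_j\Big\|\le\eta yc_n\Big\}$$

implies $R_n>(1+\eta)yc_n$. Write $p=nH((1+3\eta)yc_n)$. For large $y$ and $n$, Bonferroni's inequality shows that the union has probability at least $(1-\eta/2)p-p^2/2$, while $p\le\eta$ by (4.3). With (4.2) this gives (4.6).

Next let $z=(1-\eta)yc_n$ and $s=\eta yc_n$. By Fact 4.1, for large $n$

$$2\mathbb P(R_n>z)\mathbb P(R_n\le s)\le\mathbb P(\tilde R_n>z-s)\le16\mathbb P(R_n>s/2)^2+2nH(z-4s)+nH(s)^2.$$

The last term tends to 0 by (4.3). So (4.7) follows from (4.2).

*Step 3.* Fix $\lambda>1$ and put $K=\lambda\vee(3/\eta)$. By (4.4) there are arbitrarily large $y$ with $\bar G(y/K)\le K^5\bar G(Ky)$. For such $y$ large enough and $y'\in\{y,\lambda y\}$, we have $8\bar G(\eta y'/3)^2\le\eta\bar G(y')$. Thus, with an absolute constant $C$, for large $n$

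$$e^{-C\eta}nH(e^{C\eta}y'c_n)\le\bar G(y')\le e^{C\eta}nH(e^{-C\eta}y'c_n).\tag{4.8}$$

Let $h_*(\lambda)$ and $h^*(\lambda)$ be the lower and upper limits of $H(\lambda z)/H(z)$ as $z\to\infty$. Since $c_n\to\infty$ and $c_{n+1}/c_n\to1$, (4.8) gives

$$h^*(e^{3C\eta}\lambda)\le e^{2C\eta}\bar G(\lambda y)/\bar G(y)\le e^{4C\eta}h_*(e^{-3C\eta}\lambda).$$

So $h_*>0$, and letting $\eta\downarrow0$ we get $h^*(\lambda_2)\le h_*(\lambda_1)$ whenever $1<\lambda_1<\lambda_2$. Hence $h^*=h_*>0$ at every continuity point $\lambda>1$ of the monotone function $h_*$. Therefore $H$ is regularly varying, with index $-\tau$, say. By (4.3) and (4.8), $\tau>0$.

Now (4.8), with $\eta$ arbitrarily small, shows that $nH(c_n)$ has a limit $\gamma\in(0,\infty)$. So $c_n$ is regularly varying with index $1/\tau$, and $\tau\le2$ because $a_n$ is unbounded. Finally let $g(y)=y^\tau\bar G(y)$. By (4.7), $g(y)\le C+\frac12g(\eta y/3)$ for large $y$, so $g$ is bounded. The square in (4.7) is therefore negligible, and (4.6) and (4.7) give $g(y)\to\gamma$. $\square$

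For Theorem 2.2 we need a moment bound.

**FACT 4.3** (Giné and Koltchinskii (2006), Theorem 3.1; Chernozhukov, Chetverikov and Kato (2014), Corollary 5.1). Let $\mathcal A'$ be a countable VC class whose union has probability at most $p$ and whose members have probability at most $\gamma p$, where $0<\gamma\le1$. Then, with $C$ depending only on the VC index,

$$\mathbb E\sup_{A\in\mathcal A'}|S_n(A)-nP(A)|\le C\big((n\gamma p\log(2/\gamma))^{1/2}+\log(2/\gamma)\big).$$

Write $F_n^*=\max_{i\le n}F(X_i)$, and let $R_n(\delta)$ be $R_n$ with the supremum restricted to $P(A)\le\delta$. Empty suprema are 0.

**PROPOSITION 4.1.** *Assume (A.1)–(A.5). Suppose that, along a sequence of $n$, we have $c_n\to\infty$, $F_n^*=O_P(c_n)$ and*

$$nH(yc_n)\le C_0y^{-2},\qquad0<y\le1.\tag{4.9}$$

*Put $d_n=\sup\{nP(A)/q(A):c_nq(A)<1\}$. Then for every $\varepsilon>0$*

$$\lim_{\delta\downarrow0}\limsup_n\mathbb P\big(|R_n(\delta)-F_n^*\vee d_n|>\varepsilon c_n\big)=0.$$

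PROOF. Let $h(u)=c_nq(u)$. Every set of $\mathcal A$ with $P(A)\le u$ lies in $\{F\ge1/q(u)\}$, so (4.9) gives

$$nm_1(u)\le C_0(h(u)\vee1)^2.\tag{4.10}$$

Fix $K=2^{j_0}$. Call $A$ *small* if $h(P(A))\le K$, and *large* otherwise.

The probabilities of the small sets tend to 0 uniformly. By (4.10) and (A.4), even $nP(A)\to0$ uniformly over them. By (4.10) and (A.5), the probability that some small set contains two observations is at most $n^2\sup_{A\text{ small}}m_2(P(A))\to0$. Off this event, a small set contributes $(1-nP(A))/q(A)$ to $R_n$ if it is occupied, and the smaller amount $nP(A)/q(A)$ otherwise. So the supremum over the small sets differs from $F_n^*\vee d_n$ by at most $c_n/K+o_P(c_n)$.

For $j\ge j_0$ let $\mathcal A_j=\{A:P(A)\le\delta,\ 2^j<h(P(A))\le2^{j+1}\}$, ignoring empty classes. Put

$$u_j=\sup_{A\in\mathcal A_j}P(A),\qquad Z_j=\sup_{A\in\mathcal A_j}|S_n(A)-nP(A)|.$$

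By (4.10) the union of $\mathcal A_j$ has probability at most $p_j=C_04^{j+1}/n$. By (A.4),

$$4^j/(nu_j)\ge L_\delta\log\log(1/u_j),\qquad\text{where }L_\delta\to\infty\text{ as }\delta\downarrow0.\tag{4.11}$$

Take $\gamma$ small, then $j_0$ large and $\delta$ so small that $u_j\le\gamma p_j$. Fact 4.3 gives $\mathbb EZ_j\le\varepsilon2^j$, and Fact 4.2 gives

$$\mathbb P(Z_j>3\varepsilon2^j)\le\exp(-c\varepsilon2^j)+\exp(-c\varepsilon^24^j/(nu_j)).$$

The first terms have a small sum if $j_0$ is large. Group the second terms according to the $k$ with $2^{-k-1}<u_j\le2^{-k}$. Within a group the exponents at least double from one $j$ to the next. So by (4.11), for small $\delta$ the group contributes at most $2k^{-2}$, and only $k\ge\log_2(1/\delta)-1$ occur.

Thus the large sets with $P(A)\le\delta$ contribute at most $3\varepsilon c_n$, with probability arbitrarily close to 1 when $K$ is large and $\delta$ is small. $\square$

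PROOF OF THEOREM 2.2. (i) Take $c_n=n^{1/2}$. Then (4.9) holds and $F_n^*=O_P(c_n)$. Also $m_1(u)\le Cq(u)^2$, so $u/q(u)\le Cq(u)u/m_1(u)$ and $d_n=o(c_n)$.

Any fixed set is eventually large. So the last part of the preceding proof shows that $\sup_{P(A)\le\delta}|B(A)|/q(A)\to_P0$ as $\delta\downarrow0$. As $\mathcal A$ is a Donsker class, $B/q$ is a tight Gaussian element of $\ell^\infty(\mathcal A)$. The distribution function $\Psi$ of $\Gamma$ therefore satisfies

$$\Psi(y)>0\quad(y>0),\qquad\log(1-\Psi(y))\sim-y^2/(2\sigma^2)\quad(y\to\infty),\tag{4.12}$$

for some $\sigma>0$.

Conditioning on $F_n^*\le yn^{1/2}$ amounts to replacing $O_P(1)$ observations. This does not affect the limit of the supremum over $P(A)>\delta$, which is therefore asymptotically independent of $F_n^*/n^{1/2}$. Let $\mathcal L$ be the set of subsequential weak limits of the functions $y\mapsto nH(yn^{1/2})$ on $(0,\infty)$. By Proposition 4.1, the limit laws of $T_n$ are exactly $\Psi e^{-\Lambda}$, $\Lambda\in\mathcal L$. This proves sufficiency and (2.2).

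Now assume (1.4). All these laws are then of one type, and all have lower endpoint 0. So for $\Lambda,\Lambda'\in\mathcal L$ there is an $r>0$ with

$$\Psi(y)e^{-\Lambda(y)}=\Psi(ry)e^{-\Lambda'(ry)},\qquad y>0.\tag{4.13}$$

Put $\ell(\Lambda)=\limsup_{y\to\infty}y^2\Lambda(y)<\infty$. By (4.12) and (4.13), $\ell(\Lambda)=r^{-2}\ell(\Lambda')$. The set $\mathcal L$ is closed. With $\Lambda$ it contains $\Lambda_\lambda(y)=\lambda\Lambda(\lambda^{1/2}y)$ for all $\lambda>0$, and $\ell(\Lambda_\lambda)=\ell(\Lambda)$.

Suppose that $\ell>0$ for one, and hence every, member of $\mathcal L$. Comparing $\Lambda$ with $\Lambda_\lambda$ gives $r=1$, so $\Lambda_\lambda=\Lambda$ and $\Lambda(y)=\ell(\Lambda)y^{-2}$. For two such members, (4.13) reduces to $\Psi(y)=\Psi(ry)$, so they coincide. Hence $y^2H(y)$ converges.

Suppose instead that $\ell=0$ on $\mathcal L$. Letting $\lambda\to\infty$ shows that $0\in\mathcal L$. If $\mathcal L$ contained some $\Lambda\ne0$, we would have $\Psi(y)e^{-\Lambda_\lambda(y)}=\Psi(r_\lambda y)$ with $r_\lambda<1$. By (4.12), $\log\Lambda_\lambda(y)\sim-r_\lambda^2y^2/(2\sigma^2)$. So $r_\lambda=\lambda^{1/2}r_1$, which is impossible for large $\lambda$. Hence $y^2H(y)\to0$.

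(ii) The sequence $\omega_n=Q(n)/n^{1/2}$ is unbounded. Let $D(n)=\sup\{nP(A)/q(A):Q(n)q(A)<1\}$. Call $n$ *good* if

$$\omega_n\ge\tfrac12\max_{m\le n}\omega_m\qquad\text{and}\qquad D(n)\le Q(n)/2.$$

We first construct good integers with $D(n)/Q(n)\to0$. Take a large $n_0$ with $\omega_{n_0}=\max_{m\le n_0}\omega_m$, and put $s=D(n_0)/n_0\in(0,\kappa]$. Choose $u=P(A)$ with $Q(n_0)q(u)<1$ and $u/q(u)\ge s/2$. Then $u\le m_1(u)\le1/n_0$. For $m=\lceil2/m_1(u)\rceil$ we have $Q(m)\ge1/q(u)\ge s/(2u)$. Let $n$ maximize $\omega$ on $[n_0,m]$. Then $\omega_n$ is a running maximum and

$$\frac{D(n)}{Q(n)}\le\frac{sn^{1/2}}{\omega_n}\le\frac{sm^{1/2}}{\omega_m}\le2mu\le\frac{6u}{m_1(u)}.\tag{4.14}$$

By (A.4) this tends to 0 as $n_0\to\infty$.

Consider any sequence of good $n\to\infty$, so that $\omega_n\to\infty$. Put $c_n=Q(n)\vee n^{1/2}(a_n+|b_n|)$. For $y\le1$ and $m=\lfloor y^2n/4\rfloor\ge1$ we have $Q(m)\le yQ(n)$. This gives (4.9) with $C_0=8$, the case $m=0$ being trivial. Also $R_n=O_P(c_n)$, so $F_n^*=O_P(c_n)$ by (4.1). Pass to a subsequence along which

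$$nH(yc_n)\to\Lambda(y)\text{ weakly},\qquad Q(n)/c_n\to\theta,\qquad d_n/c_n\to d\le\theta/2.$$

The sets with $P(A)>\delta$ contribute $O_P(n^{1/2})=o_P(c_n)$. So Proposition 4.1 gives, for each $k\in\mathbb N$,

$$R_{kn}/c_n\to_dV_k\vee kd,\qquad\text{where }\mathbb P(V_k\le y)=e^{-k\Lambda(y)}>0\text{ for }y>0.\tag{4.15}$$

The law of $V_1\vee d$ has lower endpoint $d$ and is nondegenerate. For $\theta>0$ this holds because $\mathbb P(V_1\ge\theta)>0$. For $\theta=0$, degeneracy would mean $T_n=o_P(a_n+|b_n|)$, which contradicts (1.4). So this law is of the type of $G$.

Along the sequence in (4.14) we have $d=0$. All the laws $e^{-k\Lambda}$ are then of the type of $G$, so $G$ is max-stable with a finite lower endpoint. By Gnedenko's theorem $\Lambda(y)=cy^{-\tau}$, and (4.9) gives $\tau\le2$.

In particular $G$ is continuous. So along *every* sequence of good integers, (4.15) forces $d=0$ and $\Lambda(y)=cy^{-\tau}$. Hence $\theta>0$, and

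$$Q(\lfloor\lambda n\rfloor)/Q(n)\to\lambda^{1/\tau}\quad\text{locally uniformly in }\lambda>0.\tag{4.16}$$

We may then repeat the argument with $c_n=Q(n)$, which gives $D(n)/Q(n)\to0$. Let $\tau<2$. Since $D(2n)\le2D(n)$, it follows from (4.16) that $2n$ is good for every sufficiently large good $n$. So (4.16) holds along a sequence $2^jn_0$. Thus $Q$, and with it $H$, is regularly varying.

(iii) Here $\omega_n\to\infty$ and $\omega_n\sim\max_{m\le n}\omega_m$, so (4.9) holds with $c_n=Q(n)$. Also $F_n^*/Q(n)\to_d\zeta^{-1/\tau}$. By Proposition 4.1 it remains to check that $D(n)=o(Q(n))$. For $\tau\le1$ use $D(n)\le\kappa n$. For $\tau>1$, put $y=1/q(u)$ and use

$$\frac u{q(u)}\le\frac u{m_1(u)}\,yP(F\ge y),\qquad\sup_{y\ge Q(n)}yP(F\ge y)=O(Q(n)/n).\qquad\square$$

We turn to the line. With $W$ a Wiener process, put

$$\xi(s)=e^{-s/2}(N(e^s)-e^s),\qquad U(s)=e^{-s/2}W(e^s),\qquad s\in\mathbb R.$$

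The process $U$ is stationary and Markov, with covariance $e^{-|s-s'|/2}$.

**FACT 4.4.** The points $nU_1,\ldots,nU_n$ can be coupled with those of $N$ so that they agree on $[0,n\delta]$ with probability at least $1-\delta$ (Barbour and Hall (1984)). Moreover, $N$ and $W$ can be coupled so that $\Delta:=\sup_{s\ge0}e^{s/4}|\xi(s)-U(s)|<\infty$ a.s. (Komlós, Major and Tusnády (1975)).

**FACT 4.5** (Chen, Dafnis and Paouris (2015), Theorem 1). Let $Z_1,\ldots,Z_m$ be jointly Gaussian centered vectors. Suppose that their covariance matrix lies between $1-\delta$ and $1+\delta$ times its block diagonal part, where $\delta<1$. Then for events $E_j$ determined by $Z_j$,

$$\prod_j\mathbb P(E_j)^{1/(1-\delta)}\le\mathbb P\Big(\bigcap_jE_j\Big)\le\prod_j\mathbb P(E_j)^{1/(1+\delta)}.$$

By the Markov property, linear functionals of $U$ on two intervals at distance $r$ have correlation at most $e^{-r/2}$ in absolute value. So Fact 4.5 applies, by finite approximation, to the restrictions of $U$ to intervals at mutual distance at least $\ell\ge4$, with

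$$\delta=\delta(\ell):=2\sum_{j\ge1}e^{-j\ell/2}<\tfrac12.$$

The next lemma is a standard use of the inequality of Ehrhard (1983).

**LEMMA 4.1.** *Let $Z<\infty$ be the supremum of the absolute values of countably many jointly Gaussian centered variables. Let $\sigma^2>0$ be the supremum of their variances, and put $\pi(y)=\mathbb P(Z>y)$. For $\eta>0$ there is a $K$, depending only on $\eta$, such that for $K\,\mathbb EZ\le y<y'$*

$$1-\eta\le\frac{\log\pi(y)-\log\pi(y')}{(y'^2-y^2)/(2\sigma^2)}\le1+\eta.$$

PROOF. Put $m=2\mathbb EZ\ge\sigma$ and $f=\Phi^{-1}(1-\pi)$. By Ehrhard's inequality $f$ is concave on $[m,\infty)$. The Gaussian isoperimetric inequality, and comparison with a single variable, give $(y-m)/\sigma\le f(y)\le y/\sigma$. Concavity then yields $1/\sigma\le f'(y)\le y/(\sigma(y-m))$ a.e. Now integrate $(-\log\pi)'=f'\,\Phi'(f)/(1-\Phi(f))$ and use Mills' ratio. $\square$

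PROOF OF THEOREM 3.1. By Fact 4.4 we may assume that

$$T_n=\sup_{s\in\mathbb R}w_n(s)|\xi(s)|,$$

where $w_n(\log(nt))=t^{1/2}/q_n(t)$ for $t\le\delta_n$, and $w_n=0$ further to the right.

(i) After rescaling and passing to a subsequence, $T_n\to_dT$, with $T$ of the type of $G$. Tightness gives $\limsup_n\sup_{s\ge-R}w_n(s)<\infty$ for every $R$.

Put $s_{n,0}=0$. Given $s_{n,0},\ldots,s_{n,k-1}$, let $\Omega_{n,k,R}$ be the set of $s>0$ at distance more than $R$ from all of them, and let

$$\eta_k=\lim_{R\to\infty}\limsup_n\sup_{\Omega_{n,k,R}}w_n.$$

If $\eta_k=0$, stop. Otherwise pass to a subsequence and choose $s_{n,k}>0$ with $w_n(s_{n,k})\to\eta_k$ and $|s_{n,k}-s_{n,j}|\to\infty$ for $j<k$. Take a diagonal subsequence. By independence of increments and Fact 4.4, the processes $\xi(s_{n,j}+\cdot)$ converge jointly on compact sets to independent processes $\xi_j$. Here $\xi_0$ is a copy of $\xi$ and the others are copies of $U$. So $T$ is stochastically at least $\sup_{j\ge1}\eta_j|\xi_j(0)|$, and therefore $\eta_k\to0$.

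Along a further subsequence, $\sup_Iw_n(s_{n,j}+\cdot)$ converges for every $j$ and every bounded open rational interval $I$. Let $w^{(j)}(s)$ be the infimum of these limits over $I\ni s$. For continuous $f\ge0$, all limit points of $\sup_{[a,b]}w_n(s_{n,j}+\cdot)f$ lie between $\sup_{(a,b)}w^{(j)}f$ and $\sup_{[a,b]}w^{(j)}f$. These two bounds agree unless $w^{(j)}$ exceeds one of its one-sided upper limits at $a$ or $b$. There are only countably many such points, and the jumps of $\xi_0$ avoid them a.s. Hence, for all but countably many $R$,

$$\max_{j<k}\sup_{|s-s_{n,j}|\le R}w_n(s)|\xi(s)|\to_dT_{k,R}:=\max_{j<k}\sup_{|s|\le R}w^{(j)}(s)|\xi_j(s)|.$$

The rest of the supremum is nearly constant. Its part with $s<-R$ is deterministic on an event of probability at least $1-e^{-R}$. If $w_n\le\eta$ on $\Omega_{n,k,R}$, the part over that set is within $\eta\Delta$ of $\sup_{\Omega_{n,k,R}}w_n|U|$. The latter has variance at most $\eta^2$ by the Gaussian Poincaré inequality.

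Consequently $T$ is the limit in law of $c_m\vee T_{k_m,R_m}$, for some $k_m,R_m\uparrow\infty$ and constants $c_m$. (If the construction stopped, put the remaining $w^{(j)}$ equal to 0.) The $c_m$ are bounded, and monotone convergence along a subsequence gives the form (3.2).

Conversely, write the first $k$ suprema in (3.2) on the logarithmic scale and truncate them to $[-R,R]$. Place them at $s_{n,j}=j(\log n)^{1/2}$, with $\delta_n=n^{-1/2}$. Produce the constant by setting $w_n(-n)=ce^{n/2}$. Then let $k$ and $R$ increase slowly with $n$.

(ii) Rescale so that $b_n=1$ and $a_n\to0$. Then $T_n\to_P1$. For every $R$,

$$\sup_{s\ge-R}w_n(s)\to0.\tag{4.17}$$

Indeed, for $s_n\ge-R$ every limit law of $\xi(s_n)$ is a standardized Poisson or a normal law, and so is unbounded.

Let $r_n\to\infty$ slowly. The supremum over $|s|\le r_n$ is $o_P(1)$, and that over $s<-r_n$ equals a constant with probability tending to 1. So we may set $w_n=0$ on $(-\infty,r_n]$ and still have

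$$\mathbb P(\sup w_n|\xi|\le1+a_nx)\to G(x)\tag{4.18}$$

at all continuity points $x>x_G$.

Next we replace $\xi$ by $U$. By the Cameron–Martin formula, adding a constant $\varepsilon>0$ to $U$ on a unit interval $I$ changes its law by at most $C\varepsilon$ in total variation. Apply this to $U$ and to $-U$. For every function $g:I\to[0,\infty]$ we get

$$\mathbb P\big(\big|\sup_I(|U|-g)\big|\le\varepsilon\big)\le C\varepsilon.$$

Take $g=(1+a_nx)/w_n$. If $\Delta\le L$ and exactly one of $|\xi|$ and $|U|$ exceeds $g$ somewhere, then $|\sup_{[k,k+1]}(|U|-g)|\le Le^{-k/4}$ for some $k\ge r_n-1$. The probability of this is $O(Le^{-r_n/4})$. Hence (4.18) also holds for $U$.

Fix a continuity point $x_1>x_G$. For an interval $J$ let $p_J(x)=\mathbb P(\sup_Jw_n|U|>1+a_nx)$. Apply the upper bound in Fact 4.5 to the unit intervals in each residue class modulo 5. For large $n$ this gives $\sum_kp_{[k,k+1]}(x_1)\le C_1$, with $C_1$ depending only on $G(x_1)$.

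Fix an integer $\ell\ge4$ and cut the line at the multiples of $\ell$. Remove every $\ell$-th piece, choosing the residue class so that the removed pieces $J$ have $\sum p_J(x_1)\le C_1/\ell$. What remains is a family $\mathcal J_n$ of intervals of length $\ell(\ell-1)$, at mutual distance at least $\ell$. Discard those on which $w_n=0$.

We have $\sum_{J\in\mathcal J_n}p_J(x_1)\le C_1$, and $\max_{J\in\mathcal J_n}p_J(x_1)\to0$ by (4.17). So Fact 4.5 gives, at continuity points $x>x_1$,

$$\limsup_n\Big|\sum_{J\in\mathcal J_n}p_J(x)+\log G(x)\Big|\le C_2(\delta(\ell)+1/\ell),\tag{4.19}$$

with $C_2$ independent of $x$ and $\ell$.

Let $\sigma_J=\sup_Jw_n$ and $\theta_J=a_n/\sigma_J^2$. Since $\mathbb E\sup_Jw_n|U|\le C_\ell\sigma_J\to0$, Lemma 4.1 shows that, uniformly in $J\in\mathcal J_n$,

$$p_J(x)=p_J(x_1)\exp\big(-(1+o(1))\theta_J(x-x_1)\big).$$

The functions $\sum_Jp_J(x_1)e^{-\theta_J(x-x_1)}$ are completely monotone and bounded by $C_1$ on $(x_1,\infty)$. Along a subsequence they converge locally uniformly to a completely monotone function, which is then also the limit of $\sum_Jp_J(x)$. Letting $\ell\to\infty$ in (4.19), we see that $-\log G$ is a uniform limit of completely monotone functions on $(x_1,\infty)$. It is therefore completely monotone there. Let $x_1\downarrow x_G$. $\square$

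PROOF OF THEOREM 3.2. We first obtain $G$ from maxima of independent Wiener suprema, and then place these suprema at separated scales of one weight.

*Step 1.* Let $\Lambda=-\log G$, with values in $(0,\infty]$. There are finite sums

$$\Lambda_r(x)=\sum_ic_{ri}e^{-\theta_{ri}x},\qquad c_{ri},\theta_{ri}>0,$$

with $\Lambda_r(x)\to\Lambda(x)$ for $x\ne x_G$. To get them, discretize $\mu$ in (3.1), and add $e^{-r(x-x_G)}$ if $x_G$ is finite. Put $\beta^{(r)}=1/(4r)$ and

$$V^{(r)}=\sup_{t>0}(t\wedge t^{-1})^{\beta^{(r)}}|W(t)|/t^{1/2},\qquad\pi_{ri}(y)=\mathbb P(\theta_{ri}^{-1/2}V^{(r)}>y).$$

By (3.3) and Lemma 4.1, $\pi_{ri}(y+x/y)/\pi_{ri}(y)\to e^{-\theta_{ri}x}$ as $y\to\infty$, locally uniformly in $x$. Also $\pi_{ri}(y)/\pi_{ri}(y')\le\exp(-\theta_{ri}y'(y-y')/2)$ for large $y'$ and $y\ge y'$.

For numbers $y_r$ with $y_{r+1}\ge y_r+1$, put

$$\varphi_r(y)=\chi(y-y_r)-\chi(y-y_{r+1}),\qquad N_{ri}(y)=c_{ri}\max_{y'\le y}\frac{\varphi_r(y')}{\pi_{ri}(y')},$$

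where $\chi(y)=(y\vee0)\wedge1$. The $\varphi_r$ are 1-Lipschitz and sum to 1 for large $y$. If $y_r$ is large, $N_{ri}$ is continuous, nondecreasing, zero up to $y_r$ and eventually constant. Moreover, for $y\ge y_r$,

$$0\le\frac{N_{ri}(y)\pi_{ri}(y)}{c_{ri}}-\varphi_r(y)\le\max_{y_r\le y'\le y}(y-y')\frac{\pi_{ri}(y)}{\pi_{ri}(y')}\le\frac2{\theta_{ri}y_r}.$$

So we can choose the $y_r$ successively, so large that $\theta_{ri}^{-1/2}/\beta^{(r)}\le y_r/r$ and

$$\Big|\sum_iN_i'\,\pi_{ri}(y+x/y)-\varphi_r(y)\Lambda_r(x)\Big|\le2^{-r}\tag{4.20}$$

whenever $y\ge y_r$, $|x|\le r$ and $|N_i'-N_{ri}(y)|\le1$. For fixed $r$ and any fixed $x$, the left side of (4.20) tends to 0 as $y\to\infty$.

Let $y$ increase. Each time some $N_{ri}(y)$ reaches a new positive integer, create an independent copy of $\theta_{ri}^{-1/2}V^{(r)}$. List these copies in order of creation as $\sigma_jV_j$, $j\ge1$, with exponents $\beta_j\to0$ and creation times $z_j\to\infty$. Summing (4.20) over $r$ and using dominated convergence, we get

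$$\sum_{j\le J}\mathbb P(\sigma_jV_j>z_J+x/z_J)\to\Lambda(x)\qquad(J\to\infty),\quad x\ne x_G.$$

Also $\max_{j\le J}\sigma_j/\beta_j=o(z_J)$, so by (3.3) the terms are uniformly small. Hence

$$z_J\big(\max_{j\le J}\sigma_jV_j-z_J\big)\to_dG.\tag{4.21}$$

*Step 2.* Choose $k_J\to\infty$ so slowly that $k_J=o(J)$ and $\sum_{j\le k_J}\sigma_j/\beta_j=o(z_J)$. Each $j$ exceeds $k_J$ for only finitely many $J$. So there are $\varepsilon_j>0$ with

$$z_J\sum_{j>k_J}\varepsilon_j\to0.\tag{4.22}$$

Choose $L_j>0$ with $\sigma_je^{-\beta_jL_j}/\beta_j\le\varepsilon_j$. Then choose $t_j$, decreasing so fast that $\sigma_jt_j^{\beta_j}\le1$ and the intervals $[u_j,v_j]=[t_je^{-L_j},t_je^{L_j}]$ satisfy, with $u_0=1$,

$$\frac{v_j}{u_{j-1}}\le\frac1{j+1},\qquad\sigma_j\Big(\frac{v_j}{u_{j-1}}\Big)^{1/2}\le\varepsilon_j,\qquad\sigma_j\Big(\frac{v_{j+1}}{u_j}\Big)^{1/4}\le\varepsilon_j.$$

Define

$$w_j(t)=\sigma_j\Big(\frac t{t_j}\wedge\frac{t_j}t\Big)^{\beta_j},\qquad w=\sup_jw_j,\qquad q(t)=t^{1/2}/w(t).$$

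We have $w(1)\le1$, and $\log w$ is $\frac14$-Lipschitz in $\log t$. So $q\in\mathcal Q$, and $q(t)$ and $t/q(t)$ increase. Near 0 each $w_j$ is dominated by one with a smaller exponent. Hence the local Lipschitz constant tends to 0 as $t\downarrow0$, and $w$ is slowly varying.

Now $T_n=\sup_jT_{nj}$, where $T_{nj}=\sup_tw_j(t)|\alpha_n(t)|/t^{1/2}$. Define $J=J(n)$ by $v_J<1/n\le v_{J-1}$. By (3.3), the indices $j\le k_J$ and $j=J-1,J$ contribute $o_P(z_J)$, both to $T_n$ and to the maximum in (4.21). By (3.3) and (4.22), restricting all $T_{nj}$, $j>k_J$, to $[u_j,v_j]$ causes a total error $o_P(1/z_J)$.

With probability tending to 1 there is no observation in $[0,v_{J+1}]$. For $j>J$, the restricted $T_{nj}$ is then at most $\sigma_j(nv_j)^{1/2}\le\varepsilon_j$.

For $k_J<j\le J-2$ we have $nu_j\ge u_j/v_{j+1}$. Apply Fact 4.4 with $\delta=v_{k_J+1}\to0$. With probability tending to 1, replacing $\alpha_n$ by the Wiener process $n^{-1/2}W(n\,\cdot)$ changes each restricted $T_{nj}$ by at most $\Delta\varepsilon_j$. Take independent Wiener processes $W_j$ such that $W_j$ has the same increments as $n^{-1/2}W(n\,\cdot)$ on $[v_{j+1},v_j]$. Passing to $W_j$ causes an expected error of at most $2\sigma_j(v_{j+1}/u_j)^{1/2}\le2\varepsilon_j$. Extending the supremum back to $(0,\infty)$ causes an expected error of at most $C\varepsilon_j$, and produces independent variables distributed as the $\sigma_jV_j$.

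By (4.22), therefore, $T_n=\max_{j\le J}\sigma_jV_j+o_P(1/z_J)$ on a suitable probability space. With $b_n=z_{J(n)}$, the theorem follows from (4.21). $\square$
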